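# Mixed-Integer Models of Sublinear Size for Nonseparable Piecewise Linear Optimization: Ideal Projections for Arbitrary Triangulations with Polynomially Bounded Data

Claude

*Autonomous unpublished manuscript*

We ask how small a strong Mixed Integer Programming (MIP) model of a piecewise linear function can be when every variable and constraint is counted. The function has a fixed number of variables and is given by $N$ arbitrary simplices. Its data are rational, with numerators and denominators bounded by a polynomial in $N$. For two variables and every $\varepsilon>0$, we construct a model with $O(\log N)$ binary variables and size $O(N^{1/2+\varepsilon})$ whose projection onto the original and binary variables is locally ideal. The exponent $1/2$ cannot be lowered. For any fixed number of variables we obtain size $O(N^{1-\kappa})$, where $\kappa>0$ depends on the dimension and the data bound. The models are sharp, but may have fractional vertices before projection.

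*Key words:* Mixed Integer Programming, Piecewise Linear Functions, Extended Formulations

## 1. Introduction

We consider MIP models for the epigraph of a nonconvex, nonseparable piecewise linear function. Vielma, Ahmed and Nemhauser (2010, Theorems 1 and 3) compare six such models and prove that five are locally ideal and all six are sharp. Their model DLog accepts any family of $N$ simplices and has only $\lceil\log_2N\rceil$ binary variables, but it has $\Theta(N)$ continuous variables.

Later work obtains few binary variables and few general constraints with one continuous variable per vertex (Vielma and Nemhauser 2011, Vielma 2018, Huchette and Vielma 2019, 2023, Dobrovoczki and Kis 2025). A planar triangulation with $N$ triangles has at least $N/2$ vertices, so these models still have size $\Omega(N)$. Much smaller sharp models exist for special functions, such as uniform interpolants of $x^2$ (Beach et al. 2022).

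A sharp model contains an extended formulation of the convex envelope, so the problem is nontrivial even for convex functions. Polygons with $N$ vertices can require $\Omega(\sqrt N)$ inequalities (Fiorini et al. 2012, Averkov et al. 2018), and $O(N^{2/3})$ always suffice (Shitov 2014, revised version). Kwan et al. (2022) obtain $O(\sqrt N)$ for cyclic polygons and for random polytopes of fixed dimension, and raise the question for all polytopes of fixed dimension. Black et al. (2026) obtain this bound for all polygons if Minkowski differences are allowed. These results do not involve integer variables.

Our objective is to reduce the linear size in the theorems of Vielma et al. without requiring any structure of the triangulation. We fix the dimension and assume polynomially bounded rational data. We construct a locally ideal formulation with $O(\log N)$ binary variables and describe it as the projection of a small system. The system has size $O(N^{1/2+\varepsilon})$ for two variables and $O(N^{1-\kappa})$ in general. Local idealness is proved for the projection only, and we do not claim that the system itself has integral vertices.

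The idea of letting well separated blocks of points share one set of variables comes from Shitov (2014) and Kwan et al. (2022). Taking the convex hull of pieces labeled by binary vectors is the embedding construction of Vielma (2018). We also use trellises of linear codes (Wolf 1978), perfect hashing (Fredman and Komlós 1984), shallow cuttings (Matoušek 1992) and the sampling argument of Clarkson and Shor (1989). We add an encoding under which the sharing remains exact in the presence of binary variables, and a procedure that finds separated blocks in unstructured point sets.

Section 2 gives the definitions and Section 3 the model. Section 4 states its strength and size. Section 5 treats lower semicontinuous functions and polytopes, and Section 6 concludes. The proofs are in the appendices.

## 2. Modeling Piecewise Linear Functions

Let $f:D\subset\mathbb R^n\to\mathbb R$ be continuous and affine on each member of a finite family $\mathcal P$ of simplices whose union is $D$. General polytopes can first be triangulated without new vertices. Put $d=n+1$.

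The *corners* $p_P^0,\dots,p_P^n\in\mathbb R^d$ of $P\in\mathcal P$ are the points $(v,f(v))$ for the vertices $v$ of $P$, with repetitions if $\dim P<n$. With $C_n^+=\{(0,z):z\ge0\}$ we have

$$\operatorname{epi}(f)=C_n^++\bigcup_{P\in\mathcal P}\operatorname{conv}\{p_P^0,\dots,p_P^n\}.\tag{1}$$

**Definition 1 (Bounded Data).** The function $f$ is *$(N,A)$-bounded* if it has a description (1) in which $|\mathcal P|\le N$ and every coordinate of every corner is a ratio of integers of absolute value at most $N^A$.

Implied constants depend only on $n$, $A$ and the parameter $\varepsilon$. We assume throughout that $N$ is sufficiently large, since DLog gives our size bounds for bounded $N$.

A polyhedron $Q\subset\mathbb R^d\times\mathbb R^p\times[0,1]^q$ is a *model* of $\operatorname{epi}(f)$ if its points with binary last component $y$ project exactly onto $\operatorname{epi}(f)$. Its *size* is the number of its variables and constraints, bounds included. It is *locally ideal* if $y$ is binary at every vertex, and *sharp* if $Q$ projects onto $\operatorname{conv}(\operatorname{epi}(f))$.

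**Definition 2 (Ideal Projection).** A model *has an ideal projection* if its projection onto $(x,z,y)$ is a locally ideal model.

Such a model is sharp by Proposition 1 of Vielma et al. (2010). It gives the same linear programming bound as its locally ideal projection for all objectives, side constraints and branching decisions in the variables $(x,z,y)$.

## 3. A Mixed Integer Programming Model with Shared Multipliers

### 3.1. Blocks and batches

For $c\in\{0,\dots,n\}$ let $S^c=(p_P^c)_{P\in\mathcal P}$. Coinciding corners with different indices count as different points. For $a\in\mathbb R^d$ and a compact set $X$, write $\min_Xa=\min_{p\in X}a\cdot p$, and let $w_a(X)=\max_Xa-\min_Xa$ be the *width* of $X$.

**Lemma 1.** *Every finite nonempty $X\subset\mathbb R^d$ lies in a parallelotope $Z(X)$ with $w_a(Z(X))\le2d\,w_a(X)$ for all $a$.*

Let $\Lambda=(\log_2N)^3$.

**Definition 3 (Batch).** A *batch* in $S\subset S^c$ consists of disjoint nonempty *blocks* $X_j\subset S$ of at most $s$ points each, a set $G\subset S$ of *anchors* that meets every block, and an integer $t\ge0$. We require that for every $a\in\mathbb R^d$ there is $\omega\ge0$ such that

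$$\min_{X_j}a-\min_Ga\ \ge\ \Lambda\max\{w_a(X_j),\omega\}\tag{2}$$

for all but at most $t$ blocks, and $w_a(X_j)\le\omega$ for the remaining blocks, which we call *special*. The *cost* of the batch is $(t+1)^3(s+|G|)$.

For example, any set split into singletons, all of them anchors, is a batch with $t=\omega=0$. A *batch system* consists, for each $c$, of batches whose blocks together partition $S^c$. Its cost is the sum of the costs of its batches.

### 3.2. Encoding

Fix a batch system. Let $\bar G$ be the set of all its anchors and put $m=\lceil\log_2(|\bar G|+1)\rceil=O(\log N)$. Fix a surjection $g:\mathbb F_2^m\setminus\{0\}\to\bar G$.

**Lemma 2.** *There are an integer $q_0=O(\log N)$ with $q_0\ge320(m+1)$, a matrix $\varphi\in\mathbb F_2^{m\times q_0}$ of rank $m$, and $N$ words in $\ker\varphi$ with the following property. If the columns of $\varphi$ indexed by $I$ do not span $\mathbb F_2^m$, then any two of the words differ in at least $q_0/8$ coordinates outside $I$.*

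For each $c$, assign distinct words $h_j$ to the blocks $X_j$ of $S^c$. Also assign distinct words to the simplices. Let $q=(n+2)q_0$ and split $y\in\{0,1\}^q$ into segments $y^0,\dots,y^{n+1}$ of length $q_0$.

The *code* $y(P)$ of a simplex has in segment $c\le n$ the word of the block containing $p_P^c$, and in the last segment the word of $P$. Put $\Phi y=\sum_c\varphi y^c\in\mathbb F_2^m$, so that $\Phi y(P)=0$. Vectors with $\Phi y\ne0$ label anchors. Define

$$W_0=\operatorname{conv}\{(g(\Phi y),y):y\in\{0,1\}^q,\ \Phi y\ne0\},$$

$$R_0=\operatorname{conv}\big(W_0\cup\{(p_P^c,y(P)):P\in\mathcal P,\ 0\le c\le n\}\big),\qquad R=R_0+(C_n^+\times\{0\}).$$

### 3.3. The formulation

Index all blocks by positive integers $j$. For a block $X_j\subset S^c$, list the points $(p_P^c,y(P))$ with $p_P^c\in X_j$ as $\xi_{j1},\dots,\xi_{js}$, repeating some if necessary. They lie in

$$W_j=Z(X_j)\times\{y\in[0,1]^q:y^c=h_j\}.$$

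For each batch, fix $O((t+1)\log N)$ partitions of its blocks into at most $(t+1)^2$ *classes*, such that any set of at most $t+1$ blocks falls into distinct classes in some partition. Such a family exists because a random partition works for a given set with probability at least $1/2$, and there are at most $(N+1)^{t+1}$ sets.

Every class $J$ of every partition receives one vector $\lambda^J\in\mathbb R^s_+$, shared by all its blocks. The formulation is

$$(x,z,y)\in\sum_{j\ge0}\xi_j+(C_n^+\times\{0\}),\qquad\sum_{j\ge0}u_j=1\tag{3a}$$

$$u_j\ge0,\qquad\xi_j\in u_jW_j\qquad\forall j\ge0\tag{3b}$$

$$\sum_{k=1}^s\lambda_k^J=\sum_{j\in J}u_j,\qquad\sum_{k=1}^s\lambda_k^J\xi_{ik}-\xi_i\in\Big(\sum_{j\in J\setminus\{i\}}u_j\Big)W_i\qquad\forall J,\ \forall i\in J,\tag{3c}$$

together with $y\in\{0,1\}^q$.

For $j\ge1$, membership in a nonnegative multiple of $W_j$ takes $O(q)$ linear constraints. For $W_0$ we use the layered network whose nodes are the partial sums in the computation of $\Phi y$ and whose sinks are the nonzero final sums. Its paths from source to sink correspond to the generators of $W_0$. Hence $\xi_0\in u_0W_0$ is expressed by a flow of value $u_0$ on $O(q2^m)$ arcs.

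We refer to (3) as the *shared convex combination model* and denote it by SCC.

## 4. Properties of the Formulation

We begin with strength and then turn to size. Lemmas 1 and 2 and Theorem 1 are proved in Appendix EC.1, and the other statements in Appendix EC.2.

**Theorem 1.** *For every batch system of cost $\Gamma$, the relaxation of SCC projects onto $R$, and $R$ is a locally ideal model of $\operatorname{epi}(f)$. SCC has $O(\log N)$ binary variables and size $O(\Gamma\log^2N)$.*

Our main result follows by constructing a cheap batch system in $\mathbb R^3$.

**Theorem 2.** *Fix $A$ and $\varepsilon>0$. Every $(N,A)$-bounded function of two variables has a model with an ideal projection, $O(\log N)$ binary variables and size $O(N^{1/2+\varepsilon})$.*

In higher dimensions we still save a power of $N$.

**Theorem 3.** *For all $n$ and $A$ there is $\kappa>0$ such that every $(N,A)$-bounded function of $n$ variables has a model with an ideal projection, $O(\log N)$ binary variables and size $O(N^{1-\kappa})$.*

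A known lower bound for polygons shows that the exponent $1/2$ in Theorem 2 is optimal, even if only sharpness is required and the number of binary variables is unrestricted.

**Proposition 1** (from Averkov et al. 2018). *For every $n$ and all large $N$ there is an $(N,4)$-bounded function of $n$ variables all of whose sharp models have size $\Omega(\sqrt N)$.*

Table 1 compares the models. For $n\ge3$ the gain is relative to the number of simplices, which can be much larger than the number of vertices.

| Model | Requirement | Binaries | Size | Strength |
|---|---|---|---|---|
| DCC, MC | none | $N$ | $\Theta(N)$ | locally ideal |
| DLog | none | $\lceil\log_2N\rceil$ | $\Theta(N)$ | locally ideal |
| Log | $J_1$ triangulation | $\log_2N+O(1)$ | $\Theta(N)$ | locally ideal |
| SCC, $n=2$ | $(N,A)$-bounded | $O(\log N)$ | $O(N^{1/2+\varepsilon})$ | ideal projection |
| SCC, fixed $n$ | $(N,A)$-bounded | $O(\log N)$ | $O(N^{1-\kappa})$ | ideal projection |

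**Table 1.** Sizes for $N$ simplices in fixed dimension. The first three rows are from Vielma et al. (2010).

## 5. Extension to Lower Semicontinuous Functions and Polytopes

The proofs use only description (1) and the bound on the corners. A lower semicontinuous piecewise linear function also has such a description. It is obtained by triangulating the closure of each piece and evaluating the affine function of that piece at its vertices (Vielma et al. 2010, Section 6). Theorems 1–3 therefore hold for these functions under the same data bound.

Nor do the proofs require the simplices to form the graph of a function. Without the cone in (3a), the system projects onto $R_0$ and hence onto the convex hull of the corners. Treating each vertex of a polytope as a degenerate simplex gives the following step toward the question of Kwan et al. (2022).

**Corollary 1.** *Fix $A$ and $\varepsilon>0$. A polytope in $\mathbb R^3$ with $N$ vertices, whose coordinates are ratios of integers of absolute value at most $N^A$, has an extended formulation of size $O(N^{1/2+\varepsilon})$.*

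## 6. Conclusions

In fixed dimension and for polynomially bounded data, the bounds of a locally ideal logarithmic formulation can be obtained from a model of sublinear size on any triangulation. For two variables the optimal exponent is $1/2$.

The constants in our construction are very large, and we make no claim about computational performance. We leave open whether the bound on the data can be removed, and whether sublinear size is possible when the model itself must have integral vertices.

# Appendices

## EC.1. Proofs of Strength

**Proof of Lemma 1.** Let $e=\dim X$ and let $v_0,\dots,v_e\in X$ span a simplex of maximum $e$-dimensional volume. Put $Z(X)=v_0+\sum_{i=1}^e[-1,1](v_i-v_0)$. If a point of $X$ had $i$-th coordinate of absolute value greater than 1 in this frame, exchanging it for $v_i$ would increase the volume. So $X\subset Z(X)$. Moreover $w_a(Z(X))=2\sum_i|a\cdot(v_i-v_0)|\le2d\,w_a(X)$. □

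**Proof of Lemma 2.** Let $q_0$ be a sufficiently large constant multiple of $m+\lceil\log_2N\rceil$. By Hoeffding's inequality, a random matrix has a nontrivial combination of rows of weight below $q_0/3$ with probability at most $2^me^{-q_0/18}<1$. Fix $\varphi$ with no such combination. It has rank $m$.

Choose the words independently and uniformly in $\ker\varphi$, and let $v$ be a nontrivial combination of rows. A uniform vector of $\mathbb F_2^{q_0}$ has fewer than $q_0/8$ ones on the support of $v$ with probability at most $e^{-q_0/96}$. The difference of two words is uniform in $\ker\varphi$, so for it the probability is at most $2^me^{-q_0/96}$.

Since $N^24^me^{-q_0/96}<1$, some choice avoids this event for all pairs of words and all $v$. If the columns in $I$ do not span, some $v$ has its support outside $I$, and the lemma follows. □

**Proof of Theorem 1.**

*Validity and size.* A point of $R_0$ with binary $y$ is a convex combination of generators with that same $y$. These are either the corners of one simplex or a single anchor. By (1), $R$ is a model of $\operatorname{epi}(f)$. Its vertices are among the generators, so it is locally ideal.

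A batch has at most $|G|$ blocks, so each of its partitions contributes size $O((t+1)^2s+q|G|)$. The network contributes $O(q|\bar G|)$. The total is $O(\Gamma\log^2N)$.

It remains to show that (3), without the cone, projects onto $R_0$. Points of $W_0$ are obtained with $u_0=1$. The point $\xi_{jk}$ is obtained with $u_j=1$, $\xi_j=\xi_{jk}$, $\lambda_k^J=1$ for all $J\ni j$, and all other auxiliary variables zero.

For the converse, let $F$ be an affine function with $F\ge0$ on $R_0$, and write $F(\xi,u)$ for its homogenization. We must show that $\sum_jF(\xi_j,u_j)\ge0$ at every solution of (3). The term $j=0$ is nonnegative, so it suffices to treat the blocks of one batch, say in $S^c$.

*Step 1: consequences of the encoding.* For $y\in[0,1]^q$ we can write

$$F(p,y)=\Big(a\cdot p-\min_{\bar G}a\Big)+\sum_{l=1}^q\gamma_l|y_l-y_l^*|-\rho$$

with $\gamma\ge0$, $y^*\in\{0,1\}^q$ and $\rho\in\mathbb R$. Let $\theta$ be the least number such that the columns of $\Phi$ with $\gamma_l\le\theta$ span $\mathbb F_2^m$. By changing at most $m$ of these coordinates of $y^*$ we reach a label of an anchor that minimizes $a$. Since $F\ge0$ on $W_0$, we get

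$$\rho\le m\theta.\tag{EC.1}$$

Call a coordinate *heavy* if $\gamma_l\ge\theta$. The other columns do not span, so by Lemma 2 any two words differ in at least $q_0/8$ heavy coordinates of each segment. Hence in each segment at most one word differs from $y^*$ in fewer than $q_0/16$ heavy coordinates. Call that word *near*.

*Step 2: exceptional blocks.* Take $\omega$ from Definition 3 and put

$$\zeta=2d\omega,\qquad o_j=w_a(Z(X_j)),\qquad\mu_j=\min_{Z(X_j)}a-\min_{\bar G}a,\qquad\beta_j=\min_{W_j}F.$$

A special block has $o_j\le\zeta$, and it has $\mu_j\ge-\zeta$ because it contains an anchor. For every other block, (2) and Lemma 1 give

$$\mu_j\ge\Big(\frac{\Lambda}{2d}-1\Big)\max\{o_j,\zeta\}\ge q^2\max\{o_j,\zeta\}.$$

Call a block *exceptional* if it is special or its word is near in segment $c$. There are at most $t+1$ exceptional blocks. By (EC.1), every other block satisfies

$$\beta_j\ge\mu_j+\frac{q_0}{16}\theta-\rho\ge q^2\zeta+19(m+1)\theta.\tag{EC.2}$$

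Choose a partition that puts the exceptional blocks in distinct classes. It suffices to prove $\sum_{j\in J}F(\xi_j,u_j)\ge0$ for each class $J$ of this partition.

This follows from (3b) unless $J$ contains an exceptional block $i$ with $v:=-\beta_i>0$. In that case $\mu_i-\rho\le\beta_i<0$. If $i$ is special, then $o_i\le\zeta$ and $v\le\zeta+m\theta$. Otherwise $0\le o_i\le\mu_i<m\theta$ and $v\le m\theta$. In both cases

$$o_i\le\zeta+m\theta,\qquad v\le\zeta+m\theta.\tag{EC.3}$$

*Step 3: reducing the weights.* In this step all sums and weights refer to the coordinates outside segment $c$. Let $\delta_\gamma(P)=\sum_l\gamma_l|y_l(P)-y_l^*|$. We construct $0\le\gamma'\le\gamma$ with

$$\delta_{\gamma'}(P)\ge\min\{\delta_\gamma(P),v\}\quad\forall P\in\mathcal P,\qquad o_i+\sum_l\gamma'_l\le q^2\zeta+18(m+1)\theta.\tag{EC.4}$$

If $\theta\le\zeta$, take $\gamma'_l=\min\{\gamma_l,v\}$. The first condition is clear, and (EC.3) gives $o_i+qv\le(q+1)(m+1)\zeta\le q^2\zeta$.

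If $\theta>\zeta$, then $o_i,v\le(m+1)\theta$. Let $\gamma'$ be the coordinatewise maximum of the following two vectors.

- The first equals $16(m+1)\theta/q_0\le\theta$ on the heavy coordinates of the last segment and zero elsewhere. Its sum is at most $16(m+1)\theta$. It gives distance at least $(m+1)\theta\ge v$ to every simplex whose word is not near in that segment.
- The second is zero unless some simplex $P^*$ has the near word. In that case it is the restriction of $\gamma$ to the coordinates where $y(P^*)$ differs from $y^*$, scaled down to have sum $\min\{\delta_\gamma(P^*),v\}$.

Both conditions of (EC.4) follow.

*Step 4: the shared multipliers.* Let $F'$ be $F$ with $\gamma$ replaced by $\gamma'$ outside segment $c$. For all $j\in J$ we have $F'\le F$ on $W_j$ and $\min_{W_j}F'=\beta_j$.

At a point $\xi_{ik}=(p,y(P))$ we have

$$F'(\xi_{ik})=\Big(a\cdot p-\min_{Z(X_i)}a\Big)-v+\delta_{\gamma'}(P).$$

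By (EC.4), either $\delta_{\gamma'}(P)\ge v$ or $F'(\xi_{ik})=F(\xi_{ik})$. Either way $F'(\xi_{ik})\ge0$.

By (EC.2) and (EC.4), $\max_{W_i}F'\le o_i+\sum_l\gamma_l'\le\beta_j$ for every $j\in J\setminus\{i\}$. Applying (3c) to block $i$ and (3b) to the other blocks gives

$$\sum_{j\in J}F(\xi_j,u_j)\ge\sum_{j\in J}F'(\xi_j,u_j)\ge\sum_k\lambda_k^JF'(\xi_{ik})+\sum_{j\in J\setminus\{i\}}u_j\Big(\beta_j-\max_{W_i}F'\Big)\ge0.\qquad\square$$

## EC.2. Proofs of the Size Bounds

Fix $0<\varepsilon\le1/2$ and put $\Delta=N^{-\varepsilon}$. In Lemmas EC.1–EC.3 all point sets consist of corners of an $(N,A)$-bounded function.

A *cut* of $S$ in direction $a$ is a set $\{p\in S:a\cdot p\le b\}$. A nonempty set $Y'\subset Y$ is *flat in $Y$* if $w_a(Y')\le\Delta\,w_a(Y)$ for some $a$ with $w_a(Y)>0$.

Part (b) of the next lemma is the only place where the data bound is used.

**Lemma EC.1.**

*(a) Every nonempty $Y$ has a partition into $O(\Delta^{-2d})$ sets, each of width at most $\Delta^2w_a(Y)$ in every direction $a$. We call it a fine partition.*

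*(b) There is a constant $K\ge1$ such that in every chain $Y_0\supset Y_1\supset\cdots$ of nonempty sets, $Y_i$ is flat in $Y_{i-1}$ for at most $K$ indices $i$.*

*Proof.* For (a), divide every side of $Z(Y)$ into $\lceil2d\Delta^{-2}\rceil$ equal parts.

For (b), let $V(Y)$ be the largest volume of a simplex of dimension $e=\dim Y$ with vertices in $Y$. A nondegenerate integer $e$-simplex has volume at least $1/e!$. Clearing denominators therefore shows that $N^{-O(1)}\le V(Y)\le N^{O(1)}$ when $e\ge1$.

Suppose $Y'$ is flat in $Y$ and has the same dimension. In the frame of Lemma 1 we have $V(Y)=1/e!$, and $Y'$ lies in the intersection of $[-1,1]^e$ with a slab of thickness $O(\Delta)$. Hence $V(Y')\le O(\Delta)V(Y)\le N^{-\varepsilon/2}V(Y)$.

Along a chain the dimension drops at most $d$ times, and $V$ does not increase while the dimension is constant. This bounds the number of flat steps. □

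The next lemma passes to a subset on which many overlapping sets have only small flat subsets. It reduces the size bound by a factor $\tau$ while keeping a fraction $\tau^\varepsilon$ of the points.

**Lemma EC.2.** *For every integer $C\ge1$ there is a constant $\sigma\in(0,\varepsilon]$ with the following property. Let $k>0$ and let $\mathcal L$ be a family of nonempty subsets of $S$, called lists, with $|L|\le Ck$ for each list and $\sum_L|L|\le C|S|$. Then there are $\tau\in[N^{-\varepsilon},N^{-\sigma}]$, a set $S'\subset S$, and nonempty sets $Y(L)$ with $S'\cap L\subset Y(L)\subset L$, such that:*

1. *$|S'|\ge\tau^\varepsilon|S|$;*
2. *every point of $S'$ lies in at most $4C$ lists;*
3. *every subset of $S'\cap L$ that is flat in $Y(L)$ has fewer than $\tau k$ points.*

*Proof.* Put $I=\lceil4CK\rceil$, $M=(4C+1)/\varepsilon$ and $\sigma=\varepsilon M^{-I}$. Let $\tau_i=N^{-\sigma M^i}$ for $0\le i\le I$.

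For each list $L$ we construct partitions $\Pi_0(L)=\{L\},\Pi_1(L),\dots,\Pi_I(L)$. At step $i$ we treat each part $Y\in\Pi_{i-1}(L)$ as follows. As long as the remaining points of $Y$ contain a subset that is flat in $Y$ and has at least $\tau_ik$ points, we *extract* it as a new part. The final remainder, if nonempty, is also a part. Step $i$ adds at most $C/\tau_i$ parts, so $|\Pi_i(L)|=O(1/\tau_i)$.

By Lemma EC.1(b), a point is extracted at most $K$ times within each list. So there is a step $i\ge1$ at which at most $CK|S|/I\le|S|/4$ points are extracted in any list. Discard these points. Also discard the at most $|S|/4$ points that lie in more than $4C$ lists.

Choose $Y(L)\in\Pi_{i-1}(L)$ uniformly and independently for the different lists. Let $S'$ consist of the undiscarded points that belong to $Y(L)$ for every list $L$ containing them. The expected size of $S'$ is

$$\Omega(\tau_{i-1}^{4C})\,|S|\ \ge\ \tau_{i-1}^{4C+1}|S|\ =\ \tau_i^\varepsilon|S|.$$

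Fix a choice that attains this size and put $\tau=\tau_i$. Properties 1 and 2 hold. The set $S'\cap L$ lies in the remainder of $Y(L)$ at step $i$, which gives property 3. □

A *thinning* of a nonempty set $S$ is a sequence $S=S_0\supset\cdots\supset S_T$ with $T\ge1$, obtained as follows. Start with $k_0=|S|$. At stage $l$, apply Lemma EC.2 to $S_{l-1}$ and $k_{l-1}$, using lists such that

$$\text{every cut of }S_{l-1}\text{ with at most }k_{l-1}\text{ points lies in a list.}\tag{EC.5}$$

Then set $S_l=S'$ and $k_l=\tau k_{l-1}$.

Divide $S_T$ into *groups* of points that belong to exactly the same lists over all stages. Take a fine partition of every group and call its parts *cells*. Let $G_0$ contain one point from each part of a fine partition of each set $Y(L)$.

**Lemma EC.3.** *Take disjoint blocks, each contained in a cell, and a set $G\supset G_0$ that meets every block. For every $a$ there are $\omega\ge0$ and a cut $U$ of $S_T$ with $|U|<k_T$ such that blocks not contained in $U$ satisfy (2), and blocks contained in $U$ have $w_a(X_j)\le\omega$.*

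*Proof.* Let $U_0=S_0$. Suppose $U_{l-1}$ is a cut of $S_{l-1}$ in direction $a$ with at most $k_{l-1}$ points. Choose a list $L_l\supset U_{l-1}$ of stage $l$, and put $Y_l=Y(L_l)$ and $w_l=w_a(Y_l)$. If $w_l=0$, stop. Otherwise define

$$U_l=\Big\{p\in U_{l-1}\cap S_l:\ a\cdot p\le\min_{Y_l}a+\Delta w_l\Big\}.$$

This is a cut of $S_l$ in direction $a$. It is contained in $S_l\cap L_l$ and is empty or flat in $Y_l$, so $|U_l|<k_l$.

If a block $X$ meets $U_{l-1}$, its group lies in $S_T\cap L_l\subset Y_l$. Hence

$$w_a(X)\le\Delta^2w_l.\tag{EC.6}$$

The choice of $G_0$ gives $\min_Ga\le\min_{Y_l}a+\Delta^2w_l$. So if $X$ contains a point of $U_{l-1}\setminus U_l$, then

$$\min_Xa-\min_Ga\ge(\Delta-2\Delta^2)w_l\ge\Lambda\Delta^2w_l.\tag{EC.7}$$

If the construction runs through all $T$ stages, take $U=U_T$ and $\omega=\Delta^2\min_lw_l$. The claims follow from (EC.6) and (EC.7).

If it stops at stage $l$, take $U=\emptyset$ and $\omega=0$. Blocks not contained in $U_{l-1}$ satisfy (2) by (EC.6) and (EC.7) for an earlier stage. Blocks contained in $U_{l-1}$ have width zero and meet $G$, so they satisfy (2) as well. □

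For $d=3$ we use the shallow cutting lemma of Matoušek (1992) in the following form. *For $\nu$ nonvertical planes in general position in $\mathbb R^3$ and $1\le k\le\nu$, the points with at most $k$ planes strictly below them can be covered by $O(\nu/k)$ possibly unbounded simplices, the interior of each meeting at most $k$ planes.* We need two standard facts.

**Lemma EC.4.**

*(a) Let $S$ be a set of $\nu$ points in general position in $\mathbb R^3$ and let $1\le k\le\nu$. There are $O(\nu/k)$ subsets of $S$, each with at most $2k$ points, such that every cut with at most $k$ points lies in one of them. Each subset is the intersection of $S$ with a union of $O(1)$ open halfspaces.*

*(b) Suppose each point of a finite set in $\mathbb R^3$ lies in at most $b$ of $u\ge1$ open halfspaces. Then the points have $O(2^bu)$ distinct membership patterns.*

*Proof.* (a) Associate with $p\in S$ the plane $\alpha_3=p_1\alpha_1+p_2\alpha_2+p_3$ in $\alpha$-space. The planes strictly below a point $\alpha$ correspond to the points of $S$ in an open halfspace. Every cut arises in this way from an open set of points $\alpha$, either for $S$ or for its reflection $p_3\mapsto-p_3$. We treat the two cases separately.

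Apply the shallow cutting lemma. Represent each cut with at most $k$ points by a point $\alpha$ interior to one of the simplices, and intersect the simplices with a box containing all representatives.

For each simplex containing a representative, take the planes strictly below at least one of the $O(1)$ vertices of its intersection with the box. These include all planes below any representative in the simplex. Each of them either meets the interior of the simplex or lies below the whole interior. There are at most $k$ planes of each kind.

(b) We follow Clarkson and Shor (1989). We may assume $u\ge3$ and, without changing the patterns, that the boundary planes are in general position and avoid the points. Each pattern then belongs to a region of the arrangement. That region has a vertex lying in at most $b$ halfspaces, and each vertex touches eight regions.

Keep each halfspace independently with probability $1/2$. With probability at least $2^{-b-3}$, such a vertex is a vertex of the intersection of the complements of the kept halfspaces. That polyhedron has at most $2u$ vertices, so there are at most $2^{b+4}u$ such vertices. □

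**Proof of Theorem 2.** Let $S\subset S^c$ have $\nu\ge1$ points. We construct a batch of cost $O(N^{1/2+32\varepsilon})$ that covers at least $N^{-\varepsilon}\nu/2$ of them.

Every cut of $S$ is strictly separated from its complement, and there are finitely many cuts. We can therefore fix a perturbation of $S$ into general position under which all cuts of $S$, and hence of its subsets, remain cuts. The perturbed points are used only when applying Lemma EC.4. Widths always refer to the original points.

Construct a thinning with the lists of Lemma EC.4(a), or with the single list $S_{l-1}$ when $k_{l-1}\ge|S_{l-1}|$. These lists satisfy (EC.5) and the assumptions of Lemma EC.2 with an absolute constant $C$. Stop at the first $T$ with $k_T<\sqrt\nu$. Then $T\le1/\sigma+1=O(1)$. Also $k_T/\nu\ge N^{-1/2-\varepsilon}\ge1/N$, so

$$|S_T|\ge(k_T/\nu)^\varepsilon\nu\ge N^{-\varepsilon}\nu.$$

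There are $O(\sqrt\nu)$ lists in all, defined by $O(\sqrt\nu)$ halfspaces. Each point of $S_T$ lies in at most $4CT$ lists, and hence in $O(1)$ of these halfspaces. By Lemma EC.4(b) there are $O(\sqrt\nu)$ groups. Thus the number of cells and the size of $G_0$ are both $O(\sqrt\nu N^{6\varepsilon})$.

Split every cell into blocks of exactly $s=\lceil\sqrt\nu N^{-8\varepsilon}\rceil$ points, leaving out at most $s-1$ points per cell. In all we leave out $O(\nu N^{-2\varepsilon})\le|S_T|/2$ points.

Add one point of each block to $G_0$ to obtain $G$, so that $|G|=O(\sqrt\nu N^{8\varepsilon})$. The cut in Lemma EC.3 contains fewer than $\sqrt\nu/s\le N^{8\varepsilon}$ blocks. We therefore have a batch with $t\le N^{8\varepsilon}$ and the claimed cost and coverage.

Repeat the construction on the uncovered points. After $O(N^\varepsilon\log N)$ rounds, $S^c$ is exhausted. Doing this for $c=0,1,2$ and applying Theorem 1 gives size $O(N^{1/2+33\varepsilon}\log^3N)$. Replacing $\varepsilon$ by $\varepsilon/34$ completes the proof. □

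**Proof of Theorem 3.** Take $\varepsilon=1/(16d)$ and let $S\subset S^c$ have $\nu\ge\sqrt N$ points. Use a thinning with $T=1$ and the single list $S$. Then $k_1=\tau\nu$ and $|S_1|\ge\tau^\varepsilon\nu\ge N^{1/2-\varepsilon}$. The number of cells and the size of $G_0$ are both $O(N^{1/8})$.

Split the cells into blocks of exactly $s=\lceil N^{1/4}\rceil$ points. This leaves out $O(N^{3/8})\le|S_1|/2$ points. Select each block independently with probability $\pi=s/(\tau\nu)\le1$. The expected number of selected blocks is at least $\tau^{\varepsilon-1}/2\ge N^{\sigma/2}/2$. With probability tending to one, their number $r$ is at least $N^{\sigma/2}/4$.

Let $t=\lceil\log_2N\rceil$. A cut with fewer than $\tau\nu$ points contains fewer than $1/\pi$ blocks, so it contains at least $t$ selected blocks with probability at most $1/t!$. A set of at most $N$ points in $\mathbb R^d$ has $N^{O(1)}$ cuts. Hence some selection has $r\ge N^{\sigma/2}/4$ and at most $t$ blocks in every such cut.

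By Lemma EC.3, the selected blocks form a batch whose anchors are $G_0$ and one point per block. It covers $rs$ points at cost

$$O\big((s+r)\log^3N\big)=O\big(N^{-\sigma/2}\log^3N\big)\,rs.$$

Repeat until fewer than $\sqrt N$ points remain, and put these into one batch of singletons. Doing this for every $c$ gives total cost $O(N^{1-\sigma/2}\log^3N)$. Theorem 1 now gives the claim with $\kappa=\sigma/3$. □

**Proof of Proposition 1.** Let $r=\lfloor N/n!\rfloor$. By Corollary 9 of Averkov et al. (2018, arXiv version), there is a polygon with $r$ vertices in $\{1,\dots,r^2\}\times\{1,\dots,r^4\}$ all of whose extended formulations have at least $\sqrt r/15$ inequalities.

Write this polygon as $\{(x,z):f_1(x)\le z\le-f_2(x)\}$, where $f_1$ and $f_2$ are convex piecewise linear functions on an interval, each with at most $r$ pieces. Regard them as functions of $n$ variables that are constant in $n-1$ further variables ranging over $[0,1]$. Each then has a description with at most $n!\,r$ simplices and is $(N,4)$-bounded.

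By convexity, sharp models of these two functions project onto their epigraphs. Together they give an extended formulation of the polygon. Hence for one of the two functions every sharp model has at least $\sqrt r/30$ inequalities. □
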